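# Worst-Case Tracking with Output Noise and Actuator Disturbances Admits No Exact LMI Formulation in General, Even for Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven worst-case tracking can be posed exactly as a linear matrix inequality (LMI) problem when a single quadratic bound constrains the noise on recent outputs. When actuator disturbances obey a second, separate bound, the known LMI is only sufficient. We prove that this loss cannot be removed in general. We construct one multi-input instance in which the inputs that achieve a given worst-case cost form a set that no LMI describes, whatever its size, coefficients and auxiliary variables. The plant is a two-step delay line with 23 inputs, both horizons equal one, the bounds are energy bounds, and the weights and the reference are fixed. On this instance, an LMI that is safe and certifies the cost of every input within a factor $1+\varepsilon$ has order at least $(\log\log(1/\varepsilon))^{\Omega(1)}$. Moreover, no LMI whose size depends only on the dimensions is exact on a dense set of instances. The proof shows that two energy bounds can emulate a family of polynomials on a half-plane, and that this family has no common sum-of-squares certificate near the boundary.

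## I. Introduction

Persistently exciting data represent all finite-length trajectories of a controllable linear system [2], and can replace a model in prediction and control [3]. Xu, Turan, Guo and Ferrari-Trecate [1] use this representation for worst-case tracking. When only the recent outputs are noisy, the S-lemma [4] gives them an LMI whose feasible pairs $(u,\gamma)$ are exactly the inputs and their valid cost bounds. They then add actuator disturbances with a separate quadratic bound, and observe that the resulting LMI is conservative [1, Sec. V]. That the S-procedure can be lossy for two constraints is classical. The question is whether some other LMI is exact.

Several results suggest that one might be. A robust convex quadratic constraint has an exact LMI for one ellipsoid [5], and LMI approximations with guaranteed quality for several concentric ellipsoids [6]. Two constraints cause no loss over the complex numbers, under strict feasibility assumptions [7]. Nonnegativity of a bi-affine function on a product of two balls has an exact LMI description [8]. Quadratic optimization over two ellipsoids is solvable to any accuracy in polynomial time [9], and strengthened semidefinite relaxations of it are developed in [10], [11]. Those relaxations must handle every quadratic objective. Tracking asks for less, since the Hessian of the cost is fixed and the input only shifts its argument.

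On the negative side, Scheiderer [12] found the first convex semialgebraic sets without LMI descriptions. Later examples include separable states [13], copositive matrices [14] and certain hyperbolicity cones [15]. The arguments in [12]–[14] start from a nonnegative polynomial that is not a sum of squares and use its translates or rescalings. These operations change the Hessian, so they are not directly available here.

We show that an exact LMI fails to exist all the same. The result has the following features:

1. It concerns one instance of the problem in [1], with the input as the only design variable.
2. It covers every LMI, including those whose coefficients depend arbitrarily on the instance.
3. For each order of the LMI it gives a positive gap, which persists under small perturbations of the instance.

To our knowledge, the literature contains no earlier example of a fixed convex quadratic constraint whose robust counterpart over two ellipsoids has no LMI description.

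The passage from LMIs to sums of squares is due to [16], [12], and we use it in the semialgebraic form of [13]. Expanding a certificate at a generic point is the idea of [12], and fractional powers play a role in [14]. Our normalization of certificates is in the spirit of [17]. The final contradiction resembles Stengle's example [18] of degree growth caused by a triple zero of a constraint. The new steps are to make such an argument valid for all LMI descriptions, and to reproduce it with two balls and one Hessian.

Section II collects facts on LMIs and semialgebraic functions, and Section III states the problem. Section IV constructs the instance and proves the main theorem. Section V draws consequences, and Section VI concludes.

**Notation.** $\mathrm{col}(\cdot)$ stacks vectors, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_Q^2=x^\top Qx$. For symmetric matrices, $\succeq$ is the semidefinite order and $\langle X,Y\rangle=\mathrm{tr}(XY)$. We write $z_+=\max(z,0)$ and $\mathcal D=[-1,1]\times[0,1]$.

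## II. Preliminaries on LMI Descriptions

**Definition 1.** A set $\mathcal S$ has an *LMI description of order $N$* if
$$\mathcal S=\{u:\ \mathcal M(u,\omega)\succeq0\text{ for some }\omega\},$$
where $\mathcal M$ is an affine map into the real symmetric $N\times N$ matrices.

Several LMIs count as one block-diagonal LMI. Only the span of the matrices multiplying $\omega$ matters, so we may assume that $\omega$ has $N(N+1)/2$ entries. The next lemma is the standard source of factorizations [16].

**Lemma 2.** *Let $\mathcal Z=\{y:\mathcal M(y)\succeq0\}$ be nonempty. Every affine function that is nonnegative on $\mathcal Z$ coincides on $\mathcal Z$ with $\langle Z,\mathcal M(y)\rangle+z_0$ for some $Z\succeq0$ and $z_0\ge0$.*

*Proof.* Let $y_0$ lie in the relative interior of $\mathcal Z$. Then $\mathcal M(y)$ vanishes on $\ker\mathcal M(y_0)$ for all $y\in\mathcal Z$. Restrict $y$ to the affine hull of $\mathcal Z$, and restrict the matrices to the orthogonal complement of that kernel. The resulting LMI is strictly feasible and still defines $\mathcal Z$. Semidefinite duality gives $Z$ and $z_0$, and we extend $Z$ by zero. ∎

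We use three facts about semialgebraic sets.

- **(S1)** Sets defined by first-order formulas over the reals are semialgebraic. From a semialgebraic family of nonempty sets one can choose points semialgebraically [19].
- **(S2)** If $f(h,y)$ is bounded and semialgebraic on $(0,h_0)\times\mathcal D$, then $\lim_{h\downarrow0}f(h,y)$ exists for every $y$ and is semialgebraic in $y$ [19].
- **(S3)** Consider a formula with one free variable, three quantifier blocks, $k\ge2$ variables, and integer polynomials of bounded degree and bounded coefficients. It is equivalent to a quantifier-free formula whose integer polynomials have degree and bit size at most $2^{k^{O(1)}}$ [20, Ch. 14].

We also need Puiseux's theorem with a parameter.

**Lemma 3.** *Let $f:\mathcal D\to\mathbb R^k$ be bounded and semialgebraic. There exist $\sigma_0\in(-1,1)$ and an even integer $q\ge2$ such that, for $\sigma$ near $\sigma_0$ and small $z>0$, $f(\sigma,z)$ is a convergent power series in $\sigma-\sigma_0$ and $z^{1/q}$.*

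*Proof.* Outside the zero set of a nonzero polynomial $z^l\Delta(\sigma,z)$, with $\Delta(\sigma,0)\not\equiv0$, each component of $f$ is continuous and is a root of a polynomial over $\mathbb R[\sigma,z]$. We can arrange that the leading coefficient and the discriminant of this polynomial divide $z^l\Delta$. Choose $\sigma_0$ with $\Delta(\sigma_0,0)\neq0$.

Over a small complex polydisc around $(\sigma_0,0)$, with $\{z=0\}$ removed, the roots form a finite covering. After a substitution $z=w^q$ with $q$ even, they are single-valued and holomorphic, with at most a pole along $w=0$. By continuity, each component of $f$ follows one branch for real $\sigma$ and $w>0$. Boundedness excludes the pole. ∎

## III. Problem Formulation

We adopt the setting of [1, Sec. V-B]. The plant
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k$$
is controllable and observable. Its trajectories of length $T_{\rm ini}+T_f$ are known from noiseless, persistently exciting historical data, and $T_{\rm ini}$ is at least its lag.

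Let $(u_{\rm ini},y_{\rm ini})$ be the recent data. The output noise $w$ and the past and future actuator disturbances $d_{\rm ini},d$ are *feasible* if $(u_{\rm ini}-d_{\rm ini},\,y_{\rm ini}-w)$ is a trajectory of the plant and
$$\|w\|^2\le3,\qquad \|d_{\rm ini}\|^2+\|d\|^2\le3. \tag{1}$$
These are special cases of the quadratic bounds in [1], and the value 3 is only a normalization. Let $y$ be the output obtained by continuing this trajectory with the input $u-d$. The worst-case cost is
$$J(u)=\max_{(w,d_{\rm ini},d)\ \rm feasible}\ \sum_{k=0}^{T_f-1}\left(\|y_k-r_k\|_Q^2+\|u_k-d_k\|_R^2\right),$$
and we set $\mathcal U(\gamma)=\{u:J(u)\le\gamma\}$.

**Definition 4.** An LMI $\mathcal M(u,\gamma,\omega)\succeq0$ *accepts* $(u,\gamma)$ if it holds for some $\omega$. It is *safe* if every accepted pair satisfies $J(u)\le\gamma$. A safe LMI is *$\varepsilon$-accurate* if it accepts every pair with $(1+\varepsilon)J(u)\le\gamma$. It is *exact* if it is $0$-accurate.

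Exactness is what makes an LMI remain lossless when linear input constraints are appended, since such constraints can single out any $u$. Without actuator disturbances, the LMI of [1, Sec. IV-C] is exact in this sense.

**Problem P1.** Does an exact LMI exist for every instance with the two bounds (1)?

## IV. Nonexistence of an Exact LMI

Section IV-A defines the instance and reduces its cost to a quadratic function on two spheres. Section IV-B shows that small inputs emulate a family $\mathcal P$ of polynomials in two variables. Section IV-C proves that $\mathcal P$ has no common semialgebraic sum-of-squares certificate. Section IV-D combines these results.

### A. Construction of the Instance

Let $\zeta=\mathrm{col}(\xi,\eta)$, where
$$\xi=\mathrm{col}(a-2,\phi)\in\mathbb R^{23},\qquad \eta=\mathrm{col}(s-2,\psi)\in\mathbb R^{23}.$$
The 22 entries of $\phi$ are named $\phi_*,\ \phi_0,\dots,\phi_{11},\ \phi'_0,\dots,\phi'_8$, and those of $\psi$ are named likewise. Define
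$$\mathcal X=\{\zeta:\|\xi\|^2=\|\eta\|^2=3\},\qquad \tau=s-1,\qquad v=\phi_0+1,\qquad \nu=\psi-s\phi.$$
On $\mathcal X$ we have $a,s\in[1/4,4]$ and
$$\|\phi\|^2=4a-a^2-1,\qquad\|\psi\|^2=4s-s^2-1. \tag{2}$$
Consider the quadratic polynomial $g_0=4-2a-2s+4as-2\phi^\top\psi$. Expanding and using (2) gives
$$g_0=\frac{\|\nu\|^2+(1-sa)^2}{s}\quad\text{on }\mathcal X. \tag{3}$$
This identity expresses the invariance of the sphere under an inversion, and $g_0$ is a Lorentz-positive form in the sense of [8]. Where $g_0$ vanishes, $\psi-\phi=\tau\phi$. Thus multiplication by $\tau$ becomes a linear operation.

To iterate this multiplication, let $\ell_1,\dots,\ell_{20}$ be the affine functions
$$\begin{aligned}
&\phi'_0-1, &&\phi'_{i+1}-(\psi'_i-\phi'_i)\quad(0\le i\le7),\\
&\phi_1-(\psi_0-\phi_0)-\tau,\qquad &&\phi_{i+1}-(\psi_i-\phi_i)\quad(1\le i\le10).
\end{aligned}$$
Put $\ell_0=\psi_{11}-\phi_{11}$ and
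$$g=g_0+\sum_{j=0}^{20}\ell_j^2 .$$

Write the quadratic part of $g$ as $\zeta^\top G\zeta$. The contribution of $g_0$ is at most $2\|\zeta\|^2$ in absolute value. Each $\ell_j$ involves at most four variables, with coefficients $\pm1$, and each variable occurs in at most two of the $\ell_j$. Hence $-2I\preceq G\preceq10I$. Define
$$H=12I-G,\qquad H_0=H-\mathrm{diag}(0,I_{23}),\qquad r_0=\tfrac12H_0^{-1}\nabla g(0),$$
where the gradient is taken at $\zeta=0$. Then $I\preceq H_0\preceq14I$. With $\gamma_0=72+g(0)+\|r_0\|_{H_0}^2$, we have
$$c(\xi,\eta):=\|\eta\|^2+\|\zeta-r_0\|_{H_0}^2=\gamma_0-72+12\|\zeta\|^2-g(\zeta). \tag{4}$$

The plant is the delay line
$$x^a_{k+1}=x^b_k,\qquad x^b_{k+1}=u_k,\qquad y_k=\mathrm{col}(x^a_k,u_k,x^b_k), \tag{5}$$
with $x^a_k,x^b_k,u_k\in\mathbb R^{23}$. It is controllable and observable, with lag one. The remaining data are
$$\begin{gathered}T_{\rm ini}=T_f=1,\qquad u_{\rm ini}=0,\qquad y_{\rm ini}=0,\\ Q=\mathrm{diag}(H_0,I_{23}),\qquad R=I,\qquad r=\mathrm{col}(r_0,0).\end{gathered} \tag{6}$$
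For the rest of this section, $J$ and $\mathcal U$ refer to this instance.

**Lemma 5.** *Let $H_{22}$ be the lower right $23\times23$ block of $H$, and define*
$$\Phi(u,\zeta)=g(\zeta)+\big(\nabla_\eta g(\zeta)-24\eta\big)^\top u .$$
*Then*
$$J(u)=\gamma_0+\|u\|^2_{H_{22}}-\min_{\zeta\in\mathcal X}\Phi(u,\zeta). \tag{7}$$
*In particular, for each $\zeta\in\mathcal X$, the affine function $\Phi(\cdot,\zeta)$ is nonnegative on $\mathcal U(\gamma_0)$.*

*Proof.* For a feasible realization, put $\xi=x^a_0=x^b_{-1}$ and $\eta=-d$. The vector $\xi$ is the last block of the true output $-w$ at time $-1$, so $\|\xi\|^2\le3$. Since $x_0^b=-d_{\rm ini}$, the cost equals
$$c(\xi,u+\eta)+\|d_{\rm ini}\|^2\le c(\xi,u+\eta)+3-\|\eta\|^2.$$
The right side is convex in $\zeta$, because its quadratic part is $\zeta^\top H_0\zeta$. Its maximum over the two balls is therefore attained on $\mathcal X$.

Conversely, every $\zeta\in\mathcal X$ arises from a feasible realization with $d_{\rm ini}=0$ and $x^a_{-1}=0$. Hence
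$$J(u)=\max_{\zeta\in\mathcal X}c(\xi,u+\eta).$$
Expanding (4) in $u$ and using $\|\zeta\|^2=6$ gives (7). ∎

### B. Emulation of Polynomials on a Half-Plane

**Definition 6.** The family $\mathcal P$ consists of the polynomials
$$F(\sigma,z)=z^2+P(\sigma)z+S(\sigma)$$
that are strictly positive on $\mathbb R\times[0,\infty)$, where $P$ has degree 4, $S$ has degree 8, and both have positive leading coefficients.

**Lemma 7.** *There exist $h_0>0$ and a semialgebraic map $(h,\sigma,z)\mapsto\zeta_h(\sigma,z)$ from $(0,h_0)\times\mathcal D$ to $\mathcal X$ with the following property. For every $F\in\mathcal P$ there are inputs $u_h$ such that*

1. *$J(u_h)\le\gamma_0-h^{51}$ for all sufficiently small $h$;*
2. *$2h^{-50}\,\Phi(u_h,\zeta_h(\sigma,z))\to F(\sigma,z)$ uniformly on $\mathcal D$ as $h\downarrow0$.*

The map $\zeta_h$ does not depend on $F$.

*Proof.* Put $\Lambda=h^{50}/2$. Constants in $O(\cdot)$ may depend on $F$, but not on $h$ or on the point of $\mathcal X$.

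*Step 1: estimates on $\mathcal X$.* Define $E\ge0$ by
$$E^2=g-\nu_{11}^2/s-\ell_0^2 .$$
By (3), the quantities $1-sa$ and $\ell_1,\dots,\ell_{20}$, and all entries of $\nu$ other than $\nu_{11}$, are $O(E)$. Since $\psi-\phi=\tau\phi+\nu$, induction along the two chains gives
$$\begin{gathered}\phi_0=v-1,\qquad\phi_i=\tau^iv+O(E)\quad(1\le i\le11),\\ \phi_i'=\tau^i+O(E)\quad(0\le i\le8).\end{gathered} \tag{8}$$
Moreover, $\tau\phi_{11}=\ell_0-\nu_{11}$. The Cauchy–Schwarz inequality yields
$$g\ge E^2+\frac{\tau^2\phi_{11}^2}{1+s}. \tag{9}$$
Finally, (2) gives
$$2-2v+2(\phi_0'-1)\le\phi_0^2+(\phi_0')^2\le\|\phi\|^2\le2+2(a-1).$$
Since $a-1=(sa-1-\tau)/s$, it follows that
$$v\ge-O(|\tau|+E). \tag{10}$$

*Step 2: choice of the input.* On $\mathcal X$, introduce the coordinates
$$\sigma=\frac{\tau-h^2}{h^3},\qquad z=\frac vh .$$
Let $u_h$ vanish except in the positions of $\psi_0,\dots,\psi_4$ and $\psi'_0,\dots,\psi'_8$. Its entries $u_i,u_i'$ in these positions are determined by the following identity of polynomials in $(\tau,v)$:
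$$-26\Big(u_0(v-1)+\sum_{i=1}^4u_i\tau^iv+\sum_{i=0}^8u'_i\tau^i\Big)=\Lambda\big(P(\sigma)z+S(\sigma)\big).$$
The coefficients on the right are $O(\Lambda h^{-24})$, so $\|u_h\|=O(h^{26})$.

For each entry $\psi_j$ used by $u_h$, including the primed ones, we have $\partial g/\partial\psi_j=-2\phi_j+O(E)$ and $\psi_j=s\phi_j+O(E)$. Here it matters that $\ell_0$ does not involve these entries. Therefore, by (8),
$$\Phi(u_h,\zeta)=g+\mu\Lambda\big(P(\sigma)z+S(\sigma)\big)+O(h^{26}E), \tag{11}$$
where $\mu=(1+12s)/13\in[1/4,4]$.

*Step 3: proof of the first claim.* By (10),
$$0\le z_+-z\le O\big(h(1+|\sigma|)+E/h\big).$$
Also $|\sigma|=O(h^{-3})$ on $\mathcal X$, so $\Lambda|P(\sigma)|/h=O(h^{37})$. Replacing $z$ by $z_+$ in (11) thus costs at most $O(h)\Lambda(1+|\sigma|)^5+O(h^{37}E)$. Since $E^2/2-O(h^{26}E)\ge-O(h^{52})$, we obtain
$$\Phi(u_h,\zeta)\ge g-\tfrac12E^2+\mu\Lambda\big(P(\sigma)z_++S(\sigma)\big)-O(h)\Lambda(1+|\sigma|)^5. \tag{12}$$

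Because $F\in\mathcal P$, there are $\sigma_1,c_F>0$ such that

- for $|\sigma|\ge\sigma_1$, $P(\sigma)\ge0$ and $S(\sigma)\ge c_F(1+|\sigma|)^8$;
- for $|\sigma|\le\sigma_1$ and $z\ge0$, $F(\sigma,z)\ge c_F(1+z^2)$.

If $|\sigma|\ge\sigma_1$, then (12) and $g\ge E^2$ give $\Phi(u_h,\zeta)\ge c_F\Lambda/8$ for small $h$.

If $|\sigma|\le\sigma_1$, then $\tau=h^2(1+O(h))$ and $\mu=1+O(h^2)$. From (8),
$$\phi_{11}^2\ge(1-h)\tau^{22}v^2-O(E^2/h).$$
Substituting in (9) gives, for small $h$,
$$g-\tfrac12E^2\ge(1-O(h))\Lambda z^2 .$$
Hence (12) yields
$$\Phi(u_h,\zeta)\ge\Lambda\big(F(\sigma,z_+)-O(h)(1+z_+^2)\big)\ge c_F\Lambda/8 .$$

Combining both cases with (7), we find
$$J(u_h)\le\gamma_0-c_Fh^{50}/16+O(h^{52}),$$
which proves the first claim.

*Step 4: proof of the second claim.* For $(\sigma,z)\in\mathcal D$, define $\zeta_h(\sigma,z)$ as follows. Set
$$\tau=h^2+h^3\sigma,\qquad s=1+\tau,\qquad a=1/s,\qquad v=hz+4h^2 .$$
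Its coordinates in the sense of Step 2 will thus be $(\sigma,z+4h)$. Define $\phi_i$ and $\phi_i'$ by (8) without error terms. The first equation in (2) then requires
$$\phi_*^2=2v-v^2-2\tau+O(h^4).$$
The right side is at least $h^2$ for small $h$, and we take the positive root.

Let $\psi=s\phi$ in all entries except
$$\psi_{11}=(1+\tau/2)\phi_{11},\qquad \psi_*=\sqrt{s^2\phi_*^2+\big(s^2-(1+\tau/2)^2\big)\phi_{11}^2}.$$
Then $\|\psi\|^2=s^2\|\phi\|^2=4s-s^2-1$, so $\zeta_h\in\mathcal X$. The construction is semialgebraic and independent of $F$.

At this point, $\ell_1=\dots=\ell_{20}=0$ and $\ell_0=-\nu_{11}=\tau\phi_{11}/2$. Since $\phi_{11}=O(h^{23})$ and $\phi_*\ge h$, we have $E=|\nu_*|/\sqrt s=O(h^{45})$. Therefore
$$g(\zeta_h)=E^2+\tfrac14(1+1/s)\,\tau^{24}v^2=\Lambda\big(z^2+O(h)\big).$$
Now (11) gives $\Phi(u_h,\zeta_h)=\Lambda\big(F(\sigma,z)+O(h)\big)$ uniformly on $\mathcal D$. ∎

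### C. An Obstruction at the Boundary

The polynomials in $\mathcal P$ can be almost zero along curves that meet the line $z=0$ at an arbitrarily small angle. We show that finitely many semialgebraic functions cannot serve all these curves.

**Lemma 8.** *There is no bounded semialgebraic map $f:\mathcal D\to\mathbb R^k$ such that every $F\in\mathcal P$ can be written on $\mathcal D$ as $f^\top\Gamma_Ff$, where $\Gamma_F\succeq0$ has diagonal entries at most $\max_{\mathcal D}F$.*

*Proof.* Suppose that $f$ exists, and take $\sigma_0$ and $q$ from Lemma 3. For $\delta\in[0,1]$, define
$$b_\delta(t)=t(t^2+\delta)(1-t),$$
and consider the following space of functions on $(0,1)$:
$$\mathcal W_\delta=\mathrm{span}\{t^i\,b_\delta(t)^{l/q}:\ 0\le i\le4,\ 0\le l<q\}.$$

*Step 1: for $\delta>0$, the function $t$ is a sum of $k$ squares from $\mathcal W_\delta$.* Fix $\lambda>0$ and put $\kappa=\lambda\delta^2/2$. The polynomial
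$$(z-b_\delta(t))^2+\kappa(t+\lambda)$$
is positive on $\mathbb R\times[0,\infty)$. This is clear for $t>-\lambda$. For $t\le-\lambda$ we have $b_\delta(t)\le-\delta|t|$, so the polynomial is at least $\delta^2t^2-\kappa|t|>0$.

For $\rho>0$, substitute $t=(\sigma-\sigma_0)/\rho$ and define
$$F_\rho(\sigma,z)=\big(z-\rho^4b_\delta(t)\big)^2+\rho^8\kappa(t+\lambda).$$
Then $F_\rho\in\mathcal P$, and $F_\rho$ stays bounded on $\mathcal D$ as $\rho\downarrow0$. Factoring $\Gamma_{F_\rho}$ gives
$$F_\rho=\sum_{j=1}^k(e_{j,\rho}^\top f)^2$$
with vectors $e_{j,\rho}$ that remain bounded.

Restrict this identity to the curve
$$\sigma=\sigma_0+\rho t,\qquad z=\rho^4b_\delta(t),\qquad 0<t<1.$$
On it, the monomial $(\sigma-\sigma_0)^iz^{l/q}$ becomes $\rho^{\,i+4l/q}\,t^ib_\delta^{l/q}$. The terms with $i+4l/q\le4$ belong to $\mathcal W_\delta$. This includes $l=q$, since $b_\delta$ is a quartic. The remaining terms of $e_{j,\rho}^\top f$ sum to $o(\rho^4)$, uniformly in $t$. Dividing by $\rho^8\kappa$, we obtain
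$$t+\lambda=\sum_{j=1}^k\big(p_{j,\rho}(t)+o(1)\big)^2,\qquad p_{j,\rho}\in\mathcal W_\delta .$$
The identity bounds the $p_{j,\rho}$ uniformly, and $\mathcal W_\delta$ is finite-dimensional. We can therefore pass to convergent subsequences, first as $\rho\downarrow0$ and then as $\lambda\downarrow0$. This gives
$$t=\sum_{j=1}^kp_j(t)^2,\qquad p_j(t)=\sum_{l=0}^{q-1}c_{jl}(t)\,b_\delta(t)^{l/q}, \tag{13}$$
with polynomials $c_{jl}$ of degree at most 4 that depend on $\delta$.

*Step 2: the coefficients in (13) stay bounded as $\delta\downarrow0$.* The polynomial $b_0=t^3(1-t)$ has a simple zero at $t=1$. The expansion of $t^ib_0^{l/q}$ there contains only powers of $1-t$ with exponents in $l/q+\mathbb Z$. Terms with different $l\in\{0,\dots,q-1\}$ cannot cancel, so the $5q$ functions spanning $\mathcal W_0$ are linearly independent.

The Gram matrix in $L^2(0,1)$ of the spanning functions is continuous in $\delta$. It is therefore uniformly positive definite for small $\delta$. As $|p_j|\le1$, all coefficients of the $c_{jl}$ are bounded independently of small $\delta$.

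*Step 3: the coefficients cannot stay bounded.* Fix $\delta>0$ and let $t\downarrow0$, so that $b_\delta(t)=\delta t\,(1+O(t))$. If $l$ is the smallest index with $c_{jl}(0)\ne0$, then
$$p_j(t)\sim c_{jl}(0)(\delta t)^{l/q}.$$
If there is no such index, then $p_j(t)=O(t)$. Since $p_j^2\le t$, we must have $c_{jl}(0)=0$ for all $l<q/2$. Dividing (13) by $t$ and taking the limit gives
$$1=\delta\sum_{j=1}^kc_{j,q/2}(0)^2 .$$
For small $\delta$, this contradicts Step 2. ∎

### D. Main Result

**Theorem 9.** *Consider the instance (1), (5), (6). There is a constant $c_1$ such that, for every $N\ge2$ and*
$$\varepsilon_N=2^{-2^{N^{c_1}}},$$
*no set $\mathcal S$ with an LMI description of order $N$ satisfies*
$$\mathcal U(\gamma_0-\varepsilon_N)\subseteq\mathcal S\subseteq\mathcal U(\gamma_0). \tag{14}$$
*In particular, $\mathcal U(\gamma_0)$ has no LMI description, and the answer to Problem P1 is negative.*

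*Proof.* Fix $N$. Let $\mathcal E_N$ be the set of $\varepsilon>0$ for which (14), with $\varepsilon$ in place of $\varepsilon_N$, holds for some description of order $N$. This set is upward closed, and it contains all large $\varepsilon$ because $\mathcal U(\gamma_0-\varepsilon)$ is then empty. We first prove that $\inf\mathcal E_N>0$. Suppose otherwise.

*Step 1: certificates at scale $h$.* Condition (14) is a first-order condition on the coefficients of the LMI. By (S1), we can choose LMIs $\mathcal M_h$ of order $N$, semialgebraically in $h$, describing sets
$$\mathcal U(\gamma_0-h^{51})\subseteq\mathcal S_h\subseteq\mathcal U(\gamma_0).$$
These sets are nonempty for small $h$ by Lemma 7.

Let $y\in\mathcal D$. By Lemmas 2 and 5, there are $Z_h(y)\succeq0$ and $z_{0,h}(y)\ge0$ such that
$$\Phi(u,\zeta_h(y))=\big\|Z_h(y)^{1/2}\mathcal M_h(u,\omega)^{1/2}\big\|_{\rm Frob}^2+z_{0,h}(y)$$
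whenever $\mathcal M_h(u,\omega)\succeq0$. By (S1), they can be chosen semialgebraically in $(h,y)$.

Let $\mathcal V_h$ be the space of bounded functions on $\mathcal D$ that are linear combinations of $\sqrt{z_{0,h}}$ and the entries of $Z_h^{1/2}$. This is a semialgebraic family, so its dimension $k\le N^2+1$ is constant for small $h$.

Given $F\in\mathcal P$, take $u_h$ from Lemma 7. For small $h$ we have $u_h\in\mathcal S_h$. Hence the bounded function
$$F_h:=2h^{-50}\,\Phi(u_h,\zeta_h(\cdot))$$
is a sum of squares from $\mathcal V_h$. Also, $F_h\to F$ uniformly on $\mathcal D$.

*Step 2: passage to the limit.* Take a basis of $\mathcal V_h$. Choose points $y_{h,1},\dots,y_{h,k}\in\mathcal D$ at which its evaluation determinant has at least half the supremum of its absolute value. Let $f_h=(f_{h,1},\dots,f_{h,k})$ be the Lagrange basis for these points. Cramer's rule gives $|f_{h,i}|\le2$ on $\mathcal D$, and every $p\in\mathcal V_h$ satisfies
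$$p=\sum_{i=1}^kp(y_{h,i})f_{h,i}.$$
These choices do not involve $F$, and by (S1) they can be made semialgebraically in $h$. By (S2), $f_h$ converges pointwise to a bounded semialgebraic map $f$.

Expanding the squares in the Lagrange basis gives $F_h=f_h^\top\Gamma_hf_h$, where $\Gamma_h\succeq0$ has diagonal entries $F_h(y_{h,i})$. A subsequence of $\Gamma_h$ therefore converges to some $\Gamma_F\succeq0$ with diagonal entries at most $\max_{\mathcal D}F$. In the limit, $F=f^\top\Gamma_Ff$ on $\mathcal D$. Since $F\in\mathcal P$ was arbitrary, this contradicts Lemma 8.

*Step 3: size of the gap.* By (7), $J(u)-\gamma_0$ is the maximum over $\mathcal X$ of a quadratic polynomial with integer coefficients. Write $\mathcal M\succeq0$ as $\mathcal M=LL^\top$. Then $\mathcal E_N$ is defined by a formula with prefix $\exists\forall\exists$, with $O(N^4)$ variables, and with quadratic polynomials having bounded integer coefficients.

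By (S3), the boundary point $\inf\mathcal E_N$ is a root of a nonzero integer polynomial of bit size $2^{N^{O(1)}}$. This root is positive, so Cauchy's bound gives $\inf\mathcal E_N>\varepsilon_N$ for a suitable absolute constant $c_1$.

Finally, fixing $\gamma=\gamma_0$ in an exact LMI would describe $\mathcal U(\gamma_0)$, which satisfies (14). ∎

**Remark 10.** The function $c$ in (4) is a sum of squares of affine functions. Theorem 9 therefore also gives a fixed robust second-order cone constraint
$$\|L_0u+L_1\xi+L_2\eta+l_0\|\le1\quad\text{for all }\|\xi\|\le1,\ \|\eta\|\le1$$
whose solution set has no LMI description. The uncertainty is purely additive. With only one of the two balls, such a constraint always has an LMI description [5].

## V. Generalizations

We now apply Theorem 9 to conservative designs, to output constraints, and to perturbed instances.

### A. Conservative LMIs

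**Corollary 11.** *There is $c_2>0$ such that, for all sufficiently small $\varepsilon>0$, every $\varepsilon$-accurate LMI for the instance (1), (5), (6) has order at least $(\log\log(1/\varepsilon))^{c_2}$.*

*Proof.* Let $\mathcal S$ be the set of inputs accepted with $\gamma=\gamma_0$. Then
$$\mathcal U(\gamma_0-\varepsilon\gamma_0)\subseteq\mathcal S\subseteq\mathcal U(\gamma_0).$$
If the order is $N$, which we may take to be at least 2, Theorem 9 forces $\varepsilon\gamma_0>\varepsilon_N$. Taking logarithms twice gives the claim. ∎

Thus every hierarchy of safe LMIs, including those built from polynomial multipliers or from partitions of the noise set, is conservative on this instance at every finite level.

### B. Output Constraints

Robust quadratic output constraints are treated without loss in [1, Sec. V-A] when there are no actuator disturbances. This also fails to extend.

**Corollary 12.** *For the plant (5), the bounds (1), and the horizons and recent data in (6), there is an ellipsoid $\mathcal Y\subset\mathbb R^{69}$ such that the set of inputs ensuring $y\in\mathcal Y$ for all feasible realizations has no LMI description.*

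*Proof.* The applied input $u-d$ is the middle block of $y$. The cost is therefore a strictly convex quadratic function of $y$ alone. Let $\mathcal Y$ be its sublevel set at $\gamma_0$. The corresponding set of inputs is $\mathcal U(\gamma_0)$. ∎

### C. Perturbed Instances

The instance of Section IV is highly structured, so one might still hope for an LMI that is exact on generic instances. The gap in Theorem 9 excludes this if the size of the LMI depends only on the dimensions, as it does in [1].

**Corollary 13.** *Keep the dimensions, the horizons and the bounds (1) fixed. For every $N$, there is an open neighborhood of (5), (6) in the parameters $(A,B,C,D,Q,R,r,u_{\rm ini},y_{\rm ini})$ in which no instance has an exact LMI of order $N$.*

*Proof.* We may assume $N\ge2$. Near (5), the plant is controllable and $C$ has full column rank. The feasible vectors $(x_{-1},d_{\rm ini},d)$ form a uniformly bounded convex set, defined by two inequalities that hold strictly at the origin. This set depends continuously on the parameters. Hence the perturbed worst-case cost $J'$ tends to $J$ uniformly on bounded sets as the perturbation vanishes.

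Taking $d=0$ shows that $J'(u)\ge\|u\|_R^2$. The sublevel sets of $J$ and $J'$ at $\gamma_0$ thus lie in one fixed ball. For small perturbations, $|J'-J|\le\varepsilon_N/2$ on this ball. The set
$$\{u:J'(u)\le\gamma_0-\varepsilon_N/2\}$$
then satisfies (14), and so it has no LMI description of order $N$. ∎

**Remark 14.** The results concern descriptions of the feasible set. They do not prevent computing a minimizer of $J$ by other algorithms, or exactness of an LMI on special classes of plants. They also leave open whether a generic instance has an exact LMI whose size depends on its numerical data.

## VI. Conclusions

The exact LMI design of [1] holds for one quadratic noise bound and, in general, has no counterpart for two. Once actuator disturbances have a bound of their own, a single instance with fixed weights and horizon one already defeats every LMI. The two bounds allow powers of a scalar parameter to appear as coordinates of the worst-case noise. They also create a boundary at which no finite family of semialgebraic functions can supply all the required sums of squares.

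We have not tried to minimize the dimensions of the example, and we do not know whether the rate in Corollary 11 is sharp. The case of single-input single-output plants also remains open.
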